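# Rotational invariant estimator for unknown noise: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a large real symmetric matrix $\mathbf C$ from one observation $\mathbf M$, corrupted by additive or multiplicative rotational invariant noise whose spectrum is arbitrary and unknown. For signals with a discrete, or more generally singular, limiting spectrum, we find a sharp threshold. If the noise law is not subordinate to the signal law, the oracle estimator can be attained from $\mathbf M$ and a rough guess of the two laws. If it is subordinate, then apart from a degenerate case no guess of fixed accuracy suffices, once a vanishing model error is allowed. For noise close to a semicircle of variance $\sigma^2$, the threshold is reached when the free cumulants of the signal grow like $\sigma^n$. For a multiple of a projection it sits at the Baik–Ben Arous–Péché value, at every extensive rank, and before any gap opens in the spectrum of $\mathbf M$.

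## I. Introduction

A large matrix estimated from data, such as a covariance matrix built from $T$ samples of $N$ variables with $N/T$ of order one, carries a lot of noise. Random Matrix Theory describes this noise well enough to remove part of it. When nothing is known about the eigenvectors of the signal $\mathbf C$, it is natural to keep those of the observation $\mathbf M$ and to change only its eigenvalues. This gives a Rotational Invariant Estimator (RIE). The best choice of eigenvalues depends on $\mathbf C$ and is called the oracle.

Bun, Allez, Bouchaud and Potters [1], extending [2], found that at large $N$ the oracle can be computed without knowing $\mathbf C$, for any rotational invariant additive or multiplicative noise. They call this a miracle. Their formulas do require the exact $\mathcal R$- or $\mathcal S$-transform of the noise, which is seldom available. Fat tails and autocorrelations, both named in [1] as next steps, deform the noise spectrum in ways that are hard to model. We ask whether the miracle survives when this spectrum must be learned from the same single matrix. The answer is a phase transition, which has no counterpart when the noise is known.

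Earlier work mostly takes the noise law as given. This is the case for the rigorous version [3] of the formulas of [1], and for free deconvolution [4], [5], [6]. For signals of finite rank, the bulk of $\mathbf M$ reveals the noise. Blind shrinkage is then possible [7], [8] for the spikes above the Baik–Ben Arous–Péché (BBP) threshold [9], [10]. At extensive rank the signal reshapes the bulk itself, and that approach breaks down. The closest work is that of Ying [11], who treats blind free deconvolution numerically, with both laws in one-parameter families. On the structural side, indecomposable laws are studied in [12], [13], and free factorizations are far from unique [14], [15].

The paper is organized as follows. Section II defines the models and states the main theorem. Section III computes the threshold for the usual ensembles. Section IV constructs the estimator, removes the rough guess on a large set of pairs, and gives stability estimates. The longer proofs are in Appendix B.

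**Conventions.** Matrices are in bold, $\rho_{\mathbf X}$ is the empirical spectral distribution of $\mathbf X$, and $\|\mathbf X\|^2=N^{-1}\operatorname{Tr}\mathbf X^2$. The upper half-plane is $\mathbb H$, and $\Omega_r=\{\zeta\in\mathbb H:|\zeta|>r\}$. The Wasserstein distance is $W_1$. Appendix C lists the main symbols.

## II. Blind Estimators, Subordination and the Threshold

### A. The oracle estimator and the unknown noise

We treat two models in parallel:

$$\mathbf M=\mathbf C+\mathbf O\mathbf B\mathbf O^\dagger+\mathbf E,\qquad\qquad \mathbf M=\sqrt{\mathbf C}\,\mathbf O\mathbf B\mathbf O^\dagger\sqrt{\mathbf C}+\mathbf E. \tag{2.1}$$

Here $\mathbf O$ is Haar distributed on $O(N)$ and independent of $(\mathbf C,\mathbf B)$, which may be random. Fix $L>1$. In the additive model, $\mathcal P$ is the set of laws on $\mathcal I=[-L,L]$ with mean $0$. In the multiplicative model, it is the set of laws on $\mathcal I=[1/L,L]$ with mean $1$. It is compact for $W_1$. We assume that $\rho_{\mathbf C},\rho_{\mathbf B}\in\mathcal P$ converge in probability to deterministic laws $\mu$ and $\nu$.

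The symmetric matrix $\mathbf E$ is a model error and may depend on everything else. We only assume $\|\mathbf E\|\le\epsilon_N$ with probability tending to one, for a given tolerance $\epsilon_N\to0$. The setting of [1] is $\mathbf E=0$.

The matrices $\mathbf C$ and $\mathbf O\mathbf B\mathbf O^\dagger$ are asymptotically free [16], [17]. Hence $\rho_{\mathbf M}\to\rho=\mu\star\nu$, where $\star$ stands for $\boxplus$ or $\boxtimes$. If $\mathbf u_1,\dots,\mathbf u_N$ is an eigenbasis of $\mathbf M$, the oracle is

$$\mathbf\Xi^{\rm or}=\sum_i\langle\mathbf u_i,\mathbf C\mathbf u_i\rangle\,\mathbf u_i\mathbf u_i^\dagger .$$

An estimator $\mathbf\Xi(\mathbf M)$ *attains the oracle at* $(\mu,\nu)$ if $\|\mathbf\Xi(\mathbf M)-\mathbf\Xi^{\rm or}\|\to0$ in probability for every sequence (2.1) with these limiting laws.

Some restriction is unavoidable. If both laws were arbitrary, a small component could be moved from the signal to the noise without changing $\mathbf M$. We leave the noise arbitrary and take $\mu$ *singular* with respect to Lebesgue measure. This covers all discrete spectra, with any number of levels.

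### B. Relation between subordination and blind cleaning

Let $\mathfrak g_\mu(z)=\int(z-t)^{-1}d\mu(t)$ and $\mathcal T_\mu(z)=z\mathfrak g_\mu(z)-1$. Put

$$f_\mu=1/\mathfrak g_\mu,\quad \ell(w)=w\quad\text{(additive)},\qquad\qquad f_\mu=1/\mathcal T_\mu,\quad \ell(w)=\log w\quad\text{(multiplicative)}.$$

The function $f_\mu$ maps $\mathbb H$ into itself and has an inverse $K_\mu$ near infinity, defined on $\Omega=\Omega_{4L}$. By Appendix A,

$$\mu\star\nu=\alpha\star\beta\iff \ell(K_\mu)+\ell(K_\nu)=\ell(K_\alpha)+\ell(K_\beta)\ \text{ on }\Omega. \tag{2.2}$$

**Definition.** The noise $\nu$ *masks* the signal $\mu$ if $f_\nu=f_\mu\circ\omega$ for some analytic $\omega:\mathbb H\to\mathbb H$ with $\omega(iy)/iy\to1$ as $y\to\infty$.

The observed law $\mu\star\nu$ is always subordinate to $\mu$ in this sense [18]. Masking means that the noise alone already has this property.

**Theorem 1.** *Let $\mu,\nu\in\mathcal P$, with $\mu$ singular.*

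*(a) Suppose that $\nu$ does not mask $\mu$. Then there are a neighbourhood $U$ of $(\mu,\nu)$ and, for every tolerance, an RIE that attains the oracle at every $(\mu',\nu')\in U$ with $\mu'$ singular.*

*(b) Suppose that $\nu$ masks $\mu$. Assume that $\mu$ is not a point mass, that both laws are supported in the interior of $\mathcal I$, and that $f_\mu$ and $f_\nu$ have no common critical value in $\mathbb H$. Let $\mu_s$ be $\mu$ contracted about its mean by a factor $s<1$. Then every neighbourhood of $(\mu,\nu)$ contains two pairs $(\mu,\nu_1)$ and $(\mu_s,\nu_2)$ with*

$$\mu\star\nu_1=\mu_s\star\nu_2 .$$

*If $\epsilon_N\to0$ slowly enough, no estimator, rotational invariant or not, attains the oracle at both.*

We say that the pair is *above the threshold* in case (a) and *below* it in case (b). The set $U$ is a guess of fixed accuracy, which does not improve with $N$. Above the threshold, the data correct this guess completely, in infinitely many parameters. Below it they cannot, even if the signal law is known up to one scale factor. The condition on critical values is automatic when $f_\nu$ is injective, as it is for the semicircle and Marčenko–Pastur laws.

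The mechanism is as follows. When the signal is not masked, there is a loop along which $K_\nu$ returns to itself while $K_\mu$ moves to another branch. The jump of $\ell(K_\rho)$ along this loop contains no trace of the noise, and one such jump determines the whole signal law. When the signal is masked, a small change of $K_\mu$ is analytic wherever $K_\nu$ lives, and the noise can absorb it.

## III. Thresholds: Some Exact Results

Throughout this section $L$ is large and $\mu$ is not a point mass. For any law $\mu\in\mathcal P$ define

$$r(\mu)=\inf\{r>0:\ K_\mu\text{ extends to an analytic map }\Omega_r\to\mathbb H\}.$$

### A. Free additive noise

The basic signal is $\theta>0$ times a projection of rank $pN$. After centering, $\mu=p\,\delta_{\theta(1-p)}+(1-p)\,\delta_{-\theta p}$. Solving a quadratic equation gives

$$K_\mu(\zeta)=\tfrac12\Big[\zeta+\operatorname{Re}\zeta_0+\sqrt{(\zeta-\zeta_0)(\zeta-\bar\zeta_0)}\Big],\qquad \zeta_0=\theta\Big(1-2p+2i\sqrt{p(1-p)}\Big). \tag{3.1}$$

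In particular $r(\mu)=|\zeta_0|=\theta$.

If $f_\nu$ is injective, then $f_\nu(\mathbb H)$ is simply connected, and $K_\mu$ extends to it exactly when it omits $\zeta_0$. So the pair is above the threshold if and only if

$$1/\mathfrak g_\nu(z)=\zeta_0\quad\text{for some }z\in\mathbb H .$$

As $p\to0$ we have $\zeta_0\to\theta$. This criterion is thus a complex version of the equation $1/\mathfrak g_\nu(x)=\theta$, which locates the outlier at finite rank [10].

#### 1) Deformed GOE

For the semicircle law of variance $\sigma^2$, we have $K_\nu=\zeta+\sigma^2/\zeta$, so $f_\nu$ maps $\mathbb H$ conformally onto $\Omega_\sigma$. Hence $\nu$ masks $\mu$ exactly when $r(\mu)\le\sigma$. For singular $\mu$, Appendix B-1 identifies $r(\mu)$ with the growth rate of the free cumulants $\kappa_n(\mu)$.

**Corollary 2.** *A singular signal in semicircular noise is above the threshold if*

$$\limsup_{n\to\infty}|\kappa_n(\mu)|^{1/n}>\sigma,$$

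*and below it otherwise. For the signal (3.1) the condition is $\theta>\sigma$, whatever the value of $p$.*

By the description of the support in [19], the spectrum of $\mathbf M$ splits in two only when $\theta^2>\sigma^2\big(p^{1/3}+(1-p)^{1/3}\big)^3$. For $p=1/2$ this means $\theta>2\sigma$. Blind cleaning therefore starts well inside the regime where $\mathbf M$ shows a single bulk.

The same transition occurs for the Wishart signals used in [1], which are not singular, provided the noise has no outliers. A centered Wishart law with parameters $t,\theta>0$ has $K_\mu=\zeta+t\theta^2/(\zeta-\theta)$.

**Proposition 3.** *Consider pairs formed by a Wishart signal with parameters near $(t,\theta)$ and an arbitrary noise law, close to the semicircle and supported near $[-2\sigma,2\sigma]$. If $\theta>\sigma$ and these neighbourhoods are small, the pair is determined by its free convolution. If $\theta<\sigma$, this fails however small they are.*

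*Proof.* Let $\theta>\sigma$. For the noise laws considered, the argument principle shows that $K_\nu$ is analytic in $|\zeta|>(\theta+\sigma)/2$. There $K_\rho$ has a single finite pole, whose position and residue give the two parameters.

Let $\theta<\sigma$, let $\nu$ be the semicircle law, and let $\mu'$ be a nearby Wishart law. Then $h=(K_\mu-K_{\mu'})\circ f_\nu$ is analytic off $[-2\sigma,2\sigma]$ and tends to $0$ as $\mu'\to\mu$. Lemma 12 gives $\mu\boxplus\nu_1=\mu'\boxplus\nu_2$. ∎

### B. Free multiplicative noise and empirical covariance matrices

#### 1) Empirical covariance matrix

For the Marčenko–Pastur law with $q=N/T<1$, we have $K_\nu=\zeta+1+q+q/\zeta$. So $f_\nu$ maps $\mathbb H$ conformally onto $\Omega_{\sqrt q}$. If $\mu$ has two atoms $c_1>c_2$, then $\mathcal T_\mu$ is the Stieltjes transform of a law with the same two atoms, and (3.1) gives $r(\mu)=c_1-c_2$.

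**Corollary 4.** *A singular population spectrum in Marčenko–Pastur noise is above the threshold if $r(\mu)>\sqrt q$, and below it otherwise. For two population eigenvalues, normalized to have mean one, the condition is $c_1-c_2>\sqrt q$, whatever their multiplicities.*

When the weight of $c_1$ tends to zero, this becomes the condition $c_1>1+\sqrt q$ of [9].

#### 2) Elliptical ensemble

Fluctuating volatility and autocorrelation lead to $\mathbf B=\mathbf X\mathbf\Sigma\mathbf X^\dagger$, with $\mathbf X$ Gaussian. This is one more rotational invariant noise. Above the threshold, the estimator below handles it with no model for $\mathbf\Sigma$, as long as the noise law belongs to $\mathcal P$.

## IV. Blind Rotational Invariant Estimator

### A. Construction

Let $c,b$ be free variables with laws $\mu,\nu$, and let $m=c+b$ or $m=c^{1/2}bc^{1/2}$. Write $F_{\mu,\nu}(m)$ for the conditional expectation of $c$ given $m$. This is the shrinkage function computed in [1], [3].

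Given estimates $(\hat\mu,\hat\nu)$, let $\hat Q$ and $Q_{\mathbf M}$ be the quantile functions of $\hat\mu\star\hat\nu$ and $\rho_{\mathbf M}$. Replace each eigenvalue $\lambda$ of $\mathbf M$ by

$$\hat\xi(\lambda)=\text{the average of }F_{\hat\mu,\hat\nu}\big(\hat Q(x)\big)\text{ over }\{x\in(0,1):Q_{\mathbf M}(x)=\lambda\}. \tag{4.1}$$

**Proposition 5.** *If $(\hat\mu,\hat\nu)\to(\mu,\nu)$ in probability, then $\|\hat\xi(\mathbf M)-\mathbf\Xi^{\rm or}\|\to0$ in probability.*

No regularity of the laws is needed; see Appendix B-4. It remains to estimate them.

*Proof of Theorem 1(a).* Lemmas 10 and 11 provide an open set $U_\gamma\ni(\mu,\nu)$ and a point $\zeta_*\in\Omega$ with the following property. If $(\mu',\nu')\in U_\gamma$ and $\mu'$ is singular, then among all $(\alpha,\beta)\in U_\gamma$ with $\alpha\star\beta=\mu'\star\nu'$, the pair $(\mu',\nu')$ is the unique maximizer of the continuous function

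$$u(\alpha)=\operatorname{Im}\ell\big(K_\alpha(\zeta_*)\big).$$

Choose an open neighbourhood $U$ of $(\mu,\nu)$ with $\bar U\subset U_\gamma$.

Let $\delta_N$ be the supremum of $\mathbb E\,W_1(\rho_{\mathbf M},\rho_{\mathbf C}\star\rho_{\mathbf B})$ over all deterministic admissible $\mathbf C,\mathbf B$, with $\mathbf E=0$. Asymptotic freeness and compactness give $\delta_N\to0$. Put $\eta_N=\sqrt{\delta_N}+\epsilon_N$, and select measurably

$$(\hat\mu,\hat\nu)\in\operatorname{argmax}\big\{u(\alpha):(\alpha,\beta)\in\bar U,\ W_1(\alpha\star\beta,\rho_{\mathbf M})\le\eta_N\big\}. \tag{4.2}$$

If the set is empty, take any pair.

Suppose the true laws are $(\mu',\nu')\in U$, with $\mu'$ singular. By the Markov and Hoffman–Wielandt inequalities, $(\rho_{\mathbf C},\rho_{\mathbf B})$ is admissible in (4.2) with probability tending to one. Hence $u(\hat\mu)\ge u(\mu')-o(1)$ and $\hat\mu\star\hat\nu\to\mu'\star\nu'$ in probability. Compactness of $\bar U$ and uniqueness of the maximizer give $(\hat\mu,\hat\nu)\to(\mu',\nu')$. Proposition 5 concludes. ∎

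To leading order in $1/\zeta_*$, $u$ decreases with the variance of $\alpha$. So (4.2) selects the narrowest signal that is compatible with the data.

### B. Cleaning without a guess

**Theorem 6.** *Fix a sequence $\eta_N\to0$. There is one RIE, depending only on $L$ and this sequence, such that $\|\mathbf\Xi(\mathbf M)-\mathbf\Xi^{\rm or}\|\to0$ in probability whenever*

- *$\mu$ is finitely supported and $r(\mu)>r(\nu)$;*
- *$W_1(\rho_{\mathbf M},\mu\star\nu)\le\eta_N$ with probability tending to one.*

The estimator knows neither the number of levels nor the shape or strength of the noise. For finitely supported signals, it reaches the thresholds of Corollaries 2 and 4. The proof is in Appendix B-5.

### C. Stability

Above the threshold, polynomial accuracy on the observed spectrum gives polynomial accuracy on the signal.

**Proposition 7.** *Let $\mu$ have $k$ atoms and suppose that $\nu$ does not mask it. There are $A,\kappa>0$ such that*

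$$W_1(\mu_1,\mu_2)\le A\,W_1(\mu_1\star\nu_1,\mu_2\star\nu_2)^\kappa$$

*for all pairs near $(\mu,\nu)$ whose signals have at most $k$ atoms.*

This is also proved in Appendix B-5. For stronger signals there is a closed formula.

**Proposition 8.** *In the additive model, let $\mu$ be as in (3.1), let $\nu$ be semicircular, and let $\theta>\sqrt2\,\sigma$. There is a disc $D\subset\mathbb H$ such that, for every nearby pair with a two-level signal, $\mathfrak g_\rho$ has exactly one critical point in $D$, and its critical value is $1/\zeta_0$.*

*Proof.* The function $\mathfrak g_\mu$ has a simple critical point at $w_0=\operatorname{Re}\zeta_0+\frac i2\operatorname{Im}\zeta_0$, with value $1/\zeta_0$. Let $H(w)=w+\sigma^2\mathfrak g_\mu(w)$. By [19], $\mathfrak g_\rho=\mathfrak g_\mu\circ\omega$, where $\omega$ is a conformal map onto $\{w\in\mathbb H:\operatorname{Im}H(w)>0\}$. This set contains $w_0$, because

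$$\operatorname{Im}H(w_0)=\Big(\tfrac12-\frac{\sigma^2}{\theta^2}\Big)\operatorname{Im}\zeta_0>0 .$$

Subordination functions form a normal family and equal $K_\mu\circ f_\rho$ near infinity, so they depend continuously on the pair. Take a small disc $D$ about $H(w_0)$. For nearby pairs, $\omega$ is still injective on $D$ and still covers the critical point of the signal. ∎

In this regime one locates the zero $\hat z\in D$ of $\mathfrak g_{\rho_{\mathbf M}}'$ and sets $\hat\zeta=1/\mathfrak g_{\rho_{\mathbf M}}(\hat z)$. Then

$$\hat\theta=|\hat\zeta|,\qquad \hat p=\tfrac12\big(1-\operatorname{Re}\hat\zeta/|\hat\zeta|\big).$$

By Rouché's theorem, the error is at most a constant times the uniform distance between $\mathfrak g_{\rho_{\mathbf M}}$ and $\mathfrak g_\rho$ near $D$. The noise does not enter these formulas.

## V. Conclusion and open problems

The oracle can be reached without knowing the signal, as found in [1]. For singular signal spectra it can also be reached without knowing the noise, and subordination decides when. In this problem the BBP threshold, which has no role at extensive rank when the noise is known, comes back unchanged.

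Several questions remain.

- The impossibility proof uses the vanishing error $\mathbf E$ to make the two observations equal in law. We expect the conclusion to hold for $\mathbf E=0$, but have not proved it.
- Theorem 1 does not decide the case of a masked signal that shares a critical value with the noise.
- We do not know the best exponent in Proposition 7, or whether (4.2) can be computed efficiently.
- The Information-Plus-Noise model of [1] is not treated here.

## Appendix A. Reminder on transforms

In both models $1/f_\mu$ is the Stieltjes transform of a probability law on $\mathcal I$, namely $\mu$ or $t\,d\mu(t)$. Its Nevanlinna representation is

$$f_\mu(w)=w-x_0-\int\frac{d\varsigma(t)}{w-t},$$

with $|x_0|\le L$ and $\varsigma$ a positive measure on $\mathcal I$ of mass at most $L^2$. Therefore

$$\operatorname{Im}f_\mu(w)\ge\operatorname{Im}w\ \text{ on }\mathbb H,\qquad |f_\mu(w)-w|\le2L\ \text{ for }|w|\ge2L. \tag{A.1}$$

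By the argument principle, each $\zeta$ with $|\zeta|>4L$ has exactly one preimage of modulus at least $2L$. This preimage is $K_\mu(\zeta)$, and its modulus exceeds $2L$.

Conversely, let $f$ be an analytic self-map of $\mathbb H$ with $f(z)=z+O(1)$ at infinity. Suppose it extends analytically to $\mathbb R\setminus\mathcal I$, with real nonzero values there. Then $f=f_\nu$ for some $\nu\in\mathcal P$, provided that $f(z)-z\to0$ in the additive model, or $f(0)=-1$ in the multiplicative one.

In the additive model, $K_\mu(\zeta)=\zeta+\mathcal R_\mu(1/\zeta)$. In the multiplicative model, $K_\mu(\zeta)=(1+\zeta)/\mathcal S_\mu(1/\zeta)$. Since $\mathcal R$ is additive and $\mathcal S$ is multiplicative [16], we get (2.2). In both models $\ell(K_\mu(\zeta))-\ell(\zeta)\to0$ at infinity.

Let $\tau$ be the trace, and put

$$a(z)=\tau\big(c(z-m)^{-1}\big)=\int\frac{F_{\mu,\nu}(\lambda)\,d\rho(\lambda)}{z-\lambda}.$$

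Biane's theorem [18] gives a map $\omega$ with $f_\rho=f_\mu\circ\omega$ and

$$a=\omega\,\mathfrak g_\rho-1\quad\text{(additive)},\qquad za=\omega\,\mathcal T_\rho\quad\text{(multiplicative)}. \tag{A.2}$$

So $\rho$ and $F_{\mu,\nu}$ together determine $\omega$, and hence $\mu$.

## Appendix B. Derivation of the threshold

### 1. Lifts and Brownian motion

A *lift* under $f_\mu$ of a path $\gamma$ in $\mathbb H$ is a continuous path $W$ in $\mathbb H$ that avoids the critical points of $f_\mu$ and satisfies $f_\mu(W)=\gamma$. Two lifts that meet coincide. Lifting of contours is used for deconvolution with known noise in [6]. Its combination with Brownian motion is classical in function theory [20].

Let $\gamma$ be a loop based at $\zeta_*\in\Omega$. If it has a lift starting at $K_\mu(\zeta_*)$, then $K_\mu$ continues along $\gamma$ to a branch $K_\mu^\gamma$ near $\zeta_*$. We say that $\gamma$ *closes* for $\mu$ if $K^\gamma_\mu=K_\mu$, and that it *opens* for $\mu$ otherwise.

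The endpoint of the lift has modulus larger than $2L$ in the first case and smaller than $2L$ in the second. Lifts persist and vary continuously under locally uniform perturbations of $f_\mu$. Hence

$$U_\gamma=\{(\mu,\nu)\in\mathcal P^2:\ \gamma\text{ opens for }\mu\text{ and closes for }\nu\}$$

is open.

**Lemma 9.** *Let $Z$ be a planar Brownian motion, started in $\mathbb H$ and stopped at the time $T_0$ when it hits $\mathbb R$. Let $W$ be its maximal lift under $f_\mu$ from a noncritical point, with lifetime $T_W\le T_0$. Almost surely, $W$ converges at time $T_W$ to a nonzero real point, which lies in $\mathcal I$ if $T_W<T_0$. If $\mu$ is singular, then $T_W=T_0$ almost surely.*

*Proof.* Run a Brownian motion $V$ from the starting point of the lift until it hits $\mathbb R$, at a point $x$. The law of $x$ is absolutely continuous, and $V$ avoids the countable set of critical points. By Lévy's theorem, $f_\mu(V)$ is a time change of an initial segment of a Brownian motion $Z$. After this time change, $V$ is the maximal lift of $Z$.

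Martingale convergence, applied to the bounded function $1/(f_\mu+i)$, shows that $f_\mu(V)$ ends at $f_\mu(x+i0)$. So $T_W<T_0$ exactly when this boundary value lies in $\mathbb H$. It is real when $x\notin\mathcal I$. It is real for almost every $x$ when $\mu$ is singular. ∎

We can now justify the formula for $r(\mu)$ in Corollary 2. If $K_\mu$ maps $\Omega_r$ into $\mathbb H$, then $0<\operatorname{Im}K_\mu\le\operatorname{Im}\zeta$ by (A.1). By reflection, the series $K_\mu=\zeta+\sum_n\kappa_n\zeta^{1-n}$ then converges for $|\zeta|>r$.

Conversely, suppose that the series converges there and that $\mu$ is singular. If $\operatorname{Im}K_\mu\le0$ somewhere in $\Omega_r$, then $\operatorname{Im}K_\mu<0$ on an open set. Brownian motion reaches this set inside $\Omega_r$ with positive probability. Its lift would die on the way, contrary to Lemma 9.

### 2. Above the threshold

**Lemma 10.** *If $\mu$ is singular and $\nu$ does not mask it, then $(\mu,\nu)\in U_\gamma$ for some loop $\gamma$.*

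*Proof.* Consider the Riemann surface

$$\{(w,w')\in\mathbb H^2:\ f_\nu(w)=f_\mu(w'),\ f_\nu'(w)f_\mu'(w')\ne0\}.$$

Let $\mathcal Y$ be the component containing the points $(K_\nu(\zeta),K_\mu(\zeta))$, $\zeta\in\Omega$. The projection $\Pi(w,w')=w$ is locally biholomorphic.

The image under $f_\nu$ of a Brownian motion in $\mathbb H$ is a time-changed Brownian motion. By Lemma 9, a Brownian path started at $\Pi(y)$ therefore lifts almost surely to $\mathcal Y$, from $y$, until it hits $\mathbb R$.

Suppose $\Pi$ is injective. Then $w'$ is an analytic function $\omega(w)$ on $\Pi(\mathcal Y)$. The set $\mathbb H\setminus\Pi(\mathcal Y)$ is relatively closed, and Brownian motion does not hit it. So it is polar, and hence removable for the bounded function $(\omega-i)/(\omega+i)$ [21]. Thus $\omega$ extends to a self-map of $\mathbb H$, and $\nu$ masks $\mu$. This is a contradiction.

So two distinct points of $\mathcal Y$ have the same projection. Choose a Brownian path that lifts from both and reaches the open set $K_\nu(\Omega)$, at a point $K_\nu(\zeta_*)$. Its two lifts end at distinct points. One of these differs from $(K_\nu(\zeta_*),K_\mu(\zeta_*))$, and we join the latter to it by a path in $\mathcal Y$. The image of this path under $f_\nu\circ\Pi$ is the required loop. ∎

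When $\gamma$ opens for $\mu$, define the *jump*

$$j_\mu=\ell(K_\mu)-\ell(K_\mu^\gamma)$$

on a small disc $D$ about $\zeta_*$. Suppose that $(\mu,\nu)$ and $(\alpha,\beta)$ lie in $U_\gamma$ and have the same convolution. Continuing (2.2) along $\gamma$ and subtracting gives $j_\alpha=j_\mu$. Also, $\alpha=\mu$ forces $\beta=\nu$ by (2.2). The next lemma therefore gives the property used in Section IV-A.

**Lemma 11.** *Let $\gamma$ open for both $\mu$ and $\alpha$, and let $j_\alpha=j_\mu$. If $\mu$ is singular, then $u(\alpha)\le u(\mu)$, with equality only if $\alpha=\mu$. In particular, if both laws are singular, they are equal.*

*Proof.* Start $Z$ at $\zeta\in D$. Let $X,X'$ be its lifts under $f_\alpha$ from $K_\alpha(\zeta)$ and $K_\alpha^\gamma(\zeta)$. Let $Y,Y'$ be the corresponding lifts under $f_\mu$. The paths $X$ and $X'$ never meet. By Lemma 9, $Y$ and $Y'$ live until $T_0$.

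Fix a large $R$. Let $S$ be the first time at which $|Z|=R$ or one of $X,X'$ reaches its lifetime. The identity $j_\alpha=j_\mu$ continues analytically along the path, so for $t<S$

$$\Delta_t:=\operatorname{Im}\ell(X_t)-\operatorname{Im}\ell(Y_t)=\operatorname{Im}\ell(X'_t)-\operatorname{Im}\ell(Y'_t).$$

This process is a local martingale. It is bounded by $R$ in the additive model, by (A.1), and by $\pi$ in the multiplicative one. Since $\operatorname{Im}\ell>0$ on $\mathbb H$,

$$\Delta_t\le\min\{\operatorname{Im}\ell(X_t),\operatorname{Im}\ell(X'_t)\}.$$

There are three cases at time $S$.

1. *One of $X,X'$ dies before $T_0$.* It tends to a point of $\mathcal I$, where $\operatorname{Im}\ell=0$. So $\Delta_S\le0$.

2. *$S=T_0$.* Both $X$ and $X'$ tend to nonzero real points. In the additive model this gives $\Delta_S\le0$. In the multiplicative model the two limits cannot both be negative. Indeed, $f_\alpha$ is analytic with positive derivative on $(-\infty,0)$, so the limits would agree and the lifts would meet before $T_0$. Again $\Delta_S\le0$.

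3. *$|Z_S|=R$.* At most one of $X_S,X'_S$ has modulus at least $2L$, so $\Delta_S\le\max(2L,\pi)$. The probability of this case tends to zero as $R\to\infty$.

Optional stopping gives $\Delta_0\le0$. Thus the harmonic function $\operatorname{Im}(\ell(K_\alpha)-\ell(K_\mu))$ is nonpositive on $D$. If it vanishes at $\zeta_*$, it vanishes identically. Then $\ell(K_\alpha)-\ell(K_\mu)$ is constant, and its value at infinity is zero. So $\alpha=\mu$. ∎

### 3. Below the threshold

Bercovici and Voiculescu [14] observed that a small analytic perturbation of the semicircular $\mathcal R$-transform is still an $\mathcal R$-transform. The next lemma adapts their idea to an arbitrary law. Write $\hat{\mathbb C}$ for the Riemann sphere.

**Lemma 12.** *Let $\nu$ be supported in a compact interval $I_0$ in the interior of $\mathcal I$. Let $h_n$ be analytic functions, real on the real axis and vanishing at infinity. Suppose that, on each compact subset of $\hat{\mathbb C}\setminus I_0$, they are defined for large $n$ and tend uniformly to zero. Fix neighbourhoods of $\nu$ and of $I_0$. Then for large $n$ there are laws $\nu_1,\nu_2$ in the first neighbourhood, supported in the second, with*

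$$\ell(K_{\nu_2})-\ell(K_{\nu_1})=h_n\circ K_\nu\quad\text{near infinity}.$$

*Proof.* **Step 1: moving away from the support.** Write $I_0=[x_0-2d_0,x_0+2d_0]$ with $d_0>0$, and take $d_1>d_0$ close to $d_0$. The formula $v=x_1+J+d_1^2/J$ maps $\{|J|>d_1\}$ conformally onto the complement of $I_1=[x_1-2d_1,x_1+2d_1]$. Set

$$\psi(v)=x_0+J+d_0^2/J .$$

This maps $\hat{\mathbb C}\setminus I_1$ onto the exterior of a thin ellipse around $I_0$, and it preserves $\mathbb H$. Take $x_1=x_0$ in the additive model. In the multiplicative model, choose $x_1$ so that $\psi(0)=0$. In both cases $x_1\to x_0$ and $\psi\to\mathrm{id}$ as $d_1\to d_0$.

As a function of $J$, $h_n\circ\psi$ is analytic on $|J|\ge(d_0+d_1)/2$ and tends to zero there. Its expansion in powers of $1/J$ has real coefficients and no constant term. Since $|\operatorname{Im}J^{-k}|\le k|J|^{1-k}|\operatorname{Im}J^{-1}|$, Cauchy's estimates give

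$$|\operatorname{Im}h_n\circ\psi|\le o(1)\,|\operatorname{Im}J^{-1}|\quad\text{for }|J|>d_1 .$$

Fix a small $\epsilon>0$ and put

$$\Phi_1=\epsilon/J,\qquad\Phi_2=\epsilon/J+h_n\circ\psi .$$

For large $n$, both functions of $v$ are $O(\epsilon)$, vanish at infinity, and have nonpositive imaginary part on $\mathbb H$.

**Step 2: inversion.** Let $\Phi$ be either of them. We solve for $v=\chi(z)$ the equation

$$v=z-\Phi(v)\quad\text{(additive)},\qquad v=ze^{-\Phi(v)}\quad\text{(multiplicative)}.$$

Fix a small $\delta>0$, and take $\epsilon$ small compared with it.

If $z\in\mathbb H$ is within $\delta$ of $I_1$, the right side maps $\mathbb H$ into a compact subset of $\mathbb H$. It then has a unique fixed point, which is analytic in $z$.

If $z\in\mathbb C$ is farther than $\delta/2$ from $I_1$, the right side is a contraction of a disc about $z$ that avoids $I_1$. The radius of this disc is $O(\epsilon)$ in the additive model and $O(\epsilon|z|)$ in the multiplicative one. The fixed point is analytic in $z$, and it is real exactly when $z$ is real.

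The two solutions agree where both are defined, by uniqueness in the disc. We obtain analytic self-maps $\chi_1,\chi_2$ of $\mathbb H$, close to the identity. They satisfy $\chi_i(z)=z+O(1/z)$ in the additive model. In the multiplicative model, $\chi_i(z)=z+O(1)$ and $\chi_i(0)=0$.

**Step 3: the two laws.** By Appendix A, $f_\nu\circ\psi\circ\chi_i=f_{\nu_i}$ for a law $\nu_i\in\mathcal P$ supported within $\delta$ of $I_1$. These laws tend to $\nu$ as $d_1\to d_0$ and $\epsilon\to0$. With $v=\psi^{-1}(K_\nu(\zeta))$, we have

$$\ell(K_{\nu_i}(\zeta))=\ell(v)+\Phi_i(v).$$

Subtracting the two identities proves the lemma. ∎

*Proof of Theorem 1(b).* **Equal limiting spectra.** Let $I_0$ be the convex hull of the support of $\nu$, enlarged slightly if it is a point. Write $f_\nu=f_\mu\circ\omega$. By (A.1), $\operatorname{Im}\omega\le\operatorname{Im}f_\nu$. So $\omega$ extends by reflection to $\mathbb C\setminus I_0$, with a simple pole at infinity and positive derivative on $\mathbb R\setminus I_0$.

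Let $x\in\mathbb R\setminus I_0$. Near $\omega(x)$, the function $1/f_\mu=(1/f_\nu)\circ\omega^{-1}$ is analytic and real on the real axis. Hence $\omega(x)$ is not in the support of $\mu$. The two half-lines of $\mathbb R\setminus I_0$ are mapped to half-lines, so $\omega$ avoids the convex hull of this support.

Moreover, $f_\mu'(\omega)$ never vanishes. At real points it is positive. At nonreal points, a zero would give a common critical value of $f_\mu$ and $f_\nu$.

As $s\uparrow1$, we have $f_{\mu_s}\to f_\mu$ locally uniformly outside that convex hull. On each compact subset of $\hat{\mathbb C}\setminus I_0$, the implicit function theorem gives analytic functions $\omega_s\to\omega$ with $f_{\mu_s}\circ\omega_s=f_\nu$. Put

$$h_s=\omega-\omega_s\quad\text{(additive)},\qquad h_s=\log(\omega/\omega_s)\quad\text{(multiplicative)}.$$

In the second case, $\omega$ and $\omega_s$ have a simple zero at $0$ and no other zero. Indeed, they are increasing on the two half-lines, positive on the right one, and $f(0)=-1$ for every law. So $\omega/\omega_s\to1$ uniformly, and $h_s$ is well defined.

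The functions $h_s$ satisfy the hypotheses of Lemma 12, and $h_s\circ K_\nu=\ell(K_\mu)-\ell(K_{\mu_s})$. By (2.2), we get $\mu\star\nu_1=\mu_s\star\nu_2=:\rho$.

**Equal observations.** For each of the two pairs, take $\mathbf C$ and $\mathbf B$ with deterministic spectra converging to the given laws, and give $\mathbf C$ Haar eigenvectors. The matrix (2.1) without $\mathbf E$ is then $\mathbf V\mathbf\Lambda'\mathbf V^\dagger$, with $\mathbf V$ Haar and $\mathbf\Lambda'$ ordered.

Let $\mathbf\Lambda$ be a deterministic ordered diagonal matrix of quantiles of $\rho$, and set $\mathbf E=\mathbf V(\mathbf\Lambda-\mathbf\Lambda')\mathbf V^\dagger$. Then $\|\mathbf E\|\to0$ in probability, so this error is admissible if $\epsilon_N\to0$ slowly enough. In both models $\mathbf M=\mathbf V\mathbf\Lambda\mathbf V^\dagger$, so the two observations have the same law.

Let $F_1,F_2$ be the two shrinkage functions, and suppose one estimator attains the oracle in both models. By (B.2) below, for any bounded Lipschitz functions $\varphi_1,\varphi_2$,

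$$\|\mathbf\Xi(\mathbf M)-\varphi_i(\mathbf M)\|\le\|F_i-\varphi_i\|_{L^2(\rho)}+o(1),\qquad i=1,2,$$

under this common law. Letting $\varphi_i\to F_i$ gives $F_1=F_2$. Then (A.2) gives $\mu=\mu_s$, which is false. ∎

### 4. Convergence of the oracle

We use time averaging, as in proofs of quantum ergodicity [22]. Put $F=F_{\mu,\nu}$ and

$$c^{(n)}=\frac1n\int_0^ne^{itm}\,c\,e^{-itm}\,dt .$$

**Lemma 13.** *As $n\to\infty$, $c^{(n)}\to F(m)$ in $L^2(\tau)$.*

*Proof.* By the mean ergodic theorem, $c^{(n)}$ converges to the projection $y$ of $c$ onto the operators commuting with $m$. Define a positive measure $\varkappa$ on $\mathbb R^2$ by

$$\int\varphi_1(s)\varphi_2(t)\,d\varkappa=\tau\big(\varphi_1(m)\,c\,\varphi_2(m)\,c\big).$$

Then $\tau(\varphi(m)y^2)=\int_{s=t}\varphi(s)\,d\varkappa$.

Let $d=0$ in the additive model and $d=1$ in the multiplicative one, so that $m^d$ is positive and invertible. Since $F(m)$ is also the conditional expectation of $y$ given $m$,

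$$\tau\big(m^d(y-F(m))^2\big)=\int_{s=t}s^d\,d\varkappa-\int\lambda^dF^2\,d\rho. \tag{B.1}$$

It suffices to show that the right side is nonpositive.

Let $\partial$ be Voiculescu's liberation derivation [23], defined by $\partial c=c\otimes1-1\otimes c$ and $\partial b=0$. Freeness gives $(\tau\otimes\tau)\circ\partial=0$, as one checks on alternating centered words. This extends to resolvents by power series and analytic continuation. For $k=1,2$, write $G_k=(z_k-m)^{-1}$, $g_k=\tau(G_k)$ and $a_k=a(z_k)$. Also put

$$P=\tau(G_1cG_2)=\frac{a_1-a_2}{z_2-z_1},\qquad Q=\tau(G_1cG_2c).$$

*Additive model.* Apply $(\tau\otimes\tau)\partial$ to $G_1cG_2$. The three factors contribute $a_1P-g_1Q$, then $a_1g_2-g_1a_2$, then $g_2Q-a_2P$. Hence

$$(g_1-g_2)Q=(a_1-a_2)P+a_1g_2-g_1a_2 .$$

*Multiplicative model.* Apply it to $R_1cR_2c$, where $R_k=(z_k-cb)^{-1}=c^{1/2}G_kc^{-1/2}$. With $e=\tau(c^2R_2)$, the four factors contribute

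$$a_1(z_1P-a_2)-g_1(z_1Q-e),\quad a_1a_2-g_1e,\quad (z_2g_2-1)Q-(z_2a_2-1)P,\quad Q-P .$$

Hence

$$(z_1g_1-z_2g_2)Q=(z_1a_1-z_2a_2)P .$$

Now take $z_1=z=x-i\eta$ and $z_2=\bar z$, so that $P=\operatorname{Im}a_1/\eta$. The quantities $\pi^{-1}\operatorname{Im}(z^dg_1)$ and $\pi^{-1}\operatorname{Im}(z^da_1)$ are the Poisson integrals of $\lambda^d\rho$ and $\lambda^dF\rho$. Since $|F|\le L$, both identities yield

$$x^d\eta\,Q=\frac{\big(\operatorname{Im}(z^da_1)\big)^2}{\operatorname{Im}(z^dg_1)}+O\big(\eta\,\tau(|G_1|)\big).$$

By Cauchy–Schwarz, the fraction is at most $\pi$ times the Poisson integral of $\lambda^dF^2\rho$.

Integrate in $x$ over a bounded interval that contains the spectrum in its interior. The error term contributes $O(\eta\log(1/\eta))$. The left side tends to $\pi\int_{s=t}s^d\,d\varkappa$ by dominated convergence, because

$$\frac\eta\pi\int\frac{x^d\,dx}{(x-i\eta-s)(x+i\eta-t)}$$

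is bounded and tends to $s^d\mathbf 1_{s=t}$. So (B.1) is nonpositive. ∎

*Proof of Proposition 5.* Let $\varphi$ be bounded and Lipschitz, and define $\mathbf C^{(n)}$ from $(\mathbf C,\mathbf M)$ in the same way as $c^{(n)}$. In the eigenbasis of $\mathbf M$, the diagonal part of $\mathbf C^{(n)}$ is $\mathbf\Xi^{\rm or}$. Therefore

$$\|\mathbf\Xi^{\rm or}-\varphi(\mathbf M)\|\le\|\mathbf C^{(n)}-\varphi(\mathbf M)\|.$$

Removing $\mathbf E$ changes the right side by $O(n\|\mathbf E\|)$. By asymptotic freeness, the right side thus tends to $\|c^{(n)}-\varphi(m)\|_{L^2(\tau)}$. Letting $n\to\infty$ and using Lemma 13, we obtain, in probability,

$$\|\mathbf\Xi^{\rm or}-\varphi(\mathbf M)\|\le\|F-\varphi\|_{L^2(\rho)}+o(1). \tag{B.2}$$

The same argument applies to free variables with laws $(\hat\mu,\hat\nu)$, with the conditional expectation in place of the diagonal part. It gives

$$\|F_{\hat\mu,\hat\nu}-\varphi\|_{L^2(\hat\mu\star\hat\nu)}\le\|F-\varphi\|_{L^2(\rho)}+o(1).$$

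The average in (4.1) is an orthogonal projection in $L^2(0,1)$, and $\varphi\circ\hat Q-\varphi\circ Q_{\mathbf M}\to0$ in that space. Hence $\|\hat\xi(\mathbf M)-\varphi(\mathbf M)\|$ obeys the same bound. Let $\varphi\to F$ in $L^2(\rho)$. ∎

### 5. Global uniqueness and stability

*Proof of Theorem 6.* Let $\mathcal G$ be the set of pairs with $\mu$ finitely supported and $r(\mu)>r(\nu)$. We first show that $\star$ is injective on $\mathcal G$. Take two pairs in $\mathcal G$ with the same convolution, labelled so that $r(\nu_1)\ge r(\nu_2)$. Choose $r$ with $r(\nu_1)<r<r(\mu_1)$.

The maps $f_{\mu_1}$ and $f_{\mu_2}$ are finite branched coverings of $\mathbb H$. Since $r<r(\mu_1)$, the component of $f_{\mu_1}^{-1}(\Omega_r)$ containing $K_{\mu_1}(\Omega)$ has degree at least two. So some loop $\gamma$ in $\Omega_r$, avoiding the critical values of both maps, opens for $\mu_1$. It closes for $\nu_1$ and $\nu_2$. By (2.2), it then opens for $\mu_2$, with the same jump. Lemma 11 shows that the pairs are equal.

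By Montel's theorem, the set $\{\nu:r(\nu)\le r\}$ is closed. Taking unions over rational $r$ and over the number of atoms, we can therefore write $\mathcal G$ as an increasing union of compact sets $\mathcal G_k$. Let $k$ be the least index such that some pair in $\mathcal G_k$ has its convolution within $\eta_N$ of $\rho_{\mathbf M}$, and let $(\hat\mu,\hat\nu)$ be such a pair.

If the true pair lies in $\mathcal G_{k_0}$, then $k\le k_0$ with probability tending to one. Injectivity on the compact set $\mathcal G_{k_0}$ gives consistency, and Proposition 5 applies. ∎

*Proof of Proposition 7.* Take $\gamma$ from Lemma 10. Let $\epsilon=W_1(\mu_1\star\nu_1,\mu_2\star\nu_2)$ and

$$\Delta=\ell(K_{\mu_1})+\ell(K_{\nu_1})-\ell(K_{\mu_2})-\ell(K_{\nu_2})=\ell(K_{\mu_1\star\nu_1})-\ell(K_{\mu_2\star\nu_2}).$$

On a fixed disc far out in $\Omega$, the second expression is $O(\epsilon)$. Join this disc to $\zeta_*$, and then follow $\gamma$, by a finite chain of discs. For all nearby pairs, the first expression continues along the chain and is uniformly bounded.

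The three circles theorem gives $\kappa_0>0$ such that $\Delta$ and its continuation along $\gamma$ are both $O(\epsilon^{\kappa_0})$ on a fixed disc $D$ about $\zeta_*$. Their difference is $j_{\mu_1}-j_{\mu_2}$.

Nearby signals with at most $k$ atoms have exactly $k$, with nearby positions and weights. The integral $\int_D|j_{\mu_1}-j_{\mu_2}|^2$ is real analytic in these parameters. By Lemma 11, it vanishes only when $\mu_1=\mu_2$. Łojasiewicz's inequality [24] bounds it below by a constant times a power of the distance between the parameters. This proves the claim. ∎

## Appendix C. Abbreviations and Symbols

| Symbol | Definition |
|---|---|
| RIE | Rotational Invariant Estimator |
| BBP | Baik–Ben Arous–Péché |
| $\mu,\nu,\rho$ | limiting laws of the signal, the noise and the observation |
| $\star$ | $\boxplus$ or $\boxtimes$ |
| $f_\mu$, $K_\mu$ | $1/\mathfrak g_\mu$ or $1/\mathcal T_\mu$, and its inverse near infinity |
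| $\ell$ | the identity or the logarithm |
| $r(\mu)$ | radius defined in Section III |
| $j_\mu$ | jump of $\ell(K_\mu)$ along a loop |
| $F_{\mu,\nu}$ | optimal shrinkage function |
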